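\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\title{Sharp Pointwise Bounds for the Squared-Norm\\ Empirical Process in Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen a theorem of Vu and Lei on the squared-norm empirical process of a class of Banach space valued functions. The radius of the class disappears from the bound. Simultaneously over the class, the error of each function is controlled by its individual deviation plus an explicit functional of its own distribution and the chaining complexity. This functional gives the worst-case expected supremum, up to absolute constants, for every sub-Gaussian dominating distribution and every sample size. The proof chains through points that minimize the bound being proved. As an application we obtain a matrix deviation inequality that needs no isotropy.
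\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d., and let $G$ be a countable class of functions with values in a Banach space $(B,\|\cdot\|)$, each with $\E\|g(X_1)\|^2<\infty$. Put
\[
Z_g=\frac1n\sum_{i=1}^n\|g(X_i)\|^2-\E\|g(X_1)\|^2 .
\]
We write $\|g\|_{L_q}$ and $\|g\|_{\psi_\alpha}$ for the corresponding norms of $\|g(X_1)\|$, where $\|\xi\|_{\psi_\alpha}=\inf\{a>0:\E e^{|\xi/a|^\alpha}\le2\}$. Let $\gamma_2(G,d)$ be Talagrand's functional for $d(g,h)=\|g-h\|_{\psi_2}$. Starting from a scalar theorem of Mendelson (2010), Vu and Lei obtained the following.

\begin{theorem}[Vu and Lei, 2013]\label{thm:old}
There are absolute constants $c_1,c_2,c_3$ such that, for symmetric $G$ and $x\ge c_1$, with probability at least $1-2\exp(-c_2x^{2/5})$,
\[
\sup_{g\in G}|Z_g|\le c_3x\Big\{\sup_{g\in G}\|g\|_{\psi_1}\frac{\gamma_2(G,d)}{\sqrt n}+\frac{\gamma_2^2(G,d)}n\Big\}.
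\]
\end{theorem}

Later scalar results apply to the functions $\|g(\cdot)\|$ as well. Bednorz (2014) and Dirksen (2015) obtained exponential tails with the $\psi_2$ radius, and Al-Ghattas, Chen and Sanz-Alonso (2025) extended their bound to higher powers. The strongest general bound that we know in the literature is Theorem 1.13 of Mendelson (2016), which refines Mendelson and Paouris (2012). For $q>4$ and $u\ge1$ it gives, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:best}
\sup_{g\in G}|Z_g|\le C_q\Big\{\sup_{g\in G}\|g\|_{L_q}\frac{\Gamma}{\sqrt n}+\frac{\Gamma^2}n\Big\},
\qquad \Gamma=\gamma_2(G,d)+\sqrt u\sup_{g\in G}\|g\|_{\psi_2}.
\end{equation}
(That theorem also allows certain increments that are not sub-Gaussian. We keep the metric $d$.) All of these bounds charge every $g$ the same amount, which is set by a radius of the class.

We determine what should stand in place of the radius. Theorem \ref{thm:main} shows that, with probability at least $1-e^{-u}$,
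\[
|Z_g|\le C\Big\{\|Z_g\|_{L_u}+\Psi\Big(g,\frac{\gamma_2^2(G,d)}n\Big)\Big\}\qquad\text{for all }g\in G .
\]
The first term is what Markov's inequality gives for $g$ alone. The second is the cost of uniformity. It does not involve $u$, and it depends on $g$ only through the law of $\|g(X_1)\|$. Theorem \ref{thm:lower} gives a matching lower bound for every sub-Gaussian dominating law and every $n$.

Theorem \ref{thm:old} and \eqref{eq:best} follow from our result. So does the inequality
\begin{equation}\label{eq:free}
\Big|\Big(\frac1n\sum_{i=1}^n\|g(X_i)\|^2\Big)^{1/2}-\|g\|_{L_2}\Big|
\le C\sqrt{\log\frac{e\|g\|_{L_4}}{\|g\|_{L_2}}}\;\frac{\gamma_2(G,d)+\sqrt u\,\|g\|_{\psi_2}}{\sqrt n},
\end{equation}
again for all $g$ at once. Inequalities of this form are known for linear functionals of an isotropic sub-Gaussian vector (Liaw et al., 2017; Jeong et al., 2022). Here neither linearity nor any equivalence of norms is assumed.

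Section \ref{sec:fun} defines $\Psi$, Sections \ref{sec:main} and \ref{sec:lower} prove the upper and lower bounds, and Section \ref{sec:lin} treats the case $g(x)=A^Tx$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Chaining and Quantile Functionals}\label{sec:fun}

\begin{definition}[Talagrand, 2005]
Successively finer partitions $(\cA_s)_{s\ge0}$ of $G$ are \emph{admissible} if $|\cA_0|=1$ and $|\cA_s|\le2^{2^s}$. Writing $\cA_s(g)$ for the cell containing $g$ and $\Delta$ for the $d$-diameter,
\[
\gamma_2(G,d)=\inf_{(\cA_s)\text{ admissible}}\ \sup_{g\in G}\sum_{s\ge0}2^{s/2}\Delta(\cA_s(g)).
\]
\end{definition}

\begin{definition}
For a random variable $\xi\ge0$ in $L_2$ and $0<p\le1$, let
\[
Q_\xi(p)=\inf\{x\ge0:\PP(\xi>x)\le p\},\qquad \omega_\xi(p)=\int_0^pQ_\xi(y)^2\,dy,\qquad \ell(p)=\log(e/p).
\]
We write $\zeta\preceq\xi$ if $\omega_\zeta\le\omega_\xi$ on $(0,1]$.
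\end{definition}

Thus $\omega_\xi(p)$ is the part of $\E\xi^2$ carried by the top fraction $p$ of the distribution. The relation $\zeta\preceq\xi$ is the increasing convex order between $\zeta^2$ and $\xi^2$, so it implies the same order between their $\psi_2$ norms and between their $L_q$ norms for $2\le q\le\infty$. The function $\omega_\xi$ is concave, and Jensen's inequality gives
\begin{equation}\label{eq:Q}
Q_\xi(p)^2\le\omega_\xi(p)/p\le\|\xi\|_{\psi_2}^2\,\ell(p).
\end{equation}

\begin{definition}
Let $\beta(w,x)=x/\log(1+\sqrt{x/w})$, with $\beta(0,x)=0$. For $t>0$ put $p_0=\min\{1,t/\E\xi^2\}$ and
\[
\Psi(\xi,t)=t+\sup_{0<p\le1}\beta\big(\omega_\xi(p),\,t\,\ell(p)\big)+\Big(t\int_{p_0}^1\omega_\xi(p)\,\frac{dp}p\Big)^{1/2}.
\]
We abbreviate $\Psi(\|g(X_1)\|,t)$ to $\Psi(g,t)$.
\end{definition}

Up to constants, $\beta$ is the deviation in Bennett's inequality. It increases in $w$. As functions of $x$, the ratio $\beta/\sqrt x$ increases and $\beta/x$ decreases. Also $\sqrt{wx}\le\beta(w,x)\le\sqrt{wx}+x$. Consequently $\Psi$ is monotone for $\preceq$, and $\Psi(\xi,ut)\le u\Psi(\xi,t)$ for $u\ge1$.

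The upper bound uses $\Psi$ only through the next lemma.

\begin{lemma}\label{lem:psi}
Suppose that $\Psi(\xi,t)\le t/\theta$ with $0<\theta\le1$, and put $V=t/\theta^2$. Then for all $p,x,a\in(0,1]$,
\begin{align}
\omega_\xi(p)&\le16V e^{-3\theta\ell(p)/2}/\ell(p),\label{eq:a}\\
\int_0^xQ_\xi(ay^{1+\theta})^2\,dy&\le\frac{48V}{a\,\ell(x)},\label{eq:b}\\
\int_0^1Q_\xi(y)^2\min\{\ell(y),\ell(\theta)\}\,dy&\le2V.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Drop the subscript $\xi$. The second term of $\Psi$ gives $\omega(p)\le t\ell(p)/(e^{\theta\ell(p)}-1)^2$. In particular $\omega(1)\le V$. Since $e^y-1\ge ye^{3y/4}/4$, we also obtain \eqref{eq:a}.

Substituting $p=ay^{1+\theta}$ bounds the integral in \eqref{eq:b} by $1/a$ times
\[
\int_0^xQ(p)^2p^{-\theta}dp=\omega(x)x^{-\theta}+\theta\int_0^x\omega(p)p^{-1-\theta}dp
\le\frac{16V}{\ell(x)}\Big(1+\theta\int_0^1p^{\theta/2-1}dp\Big)=\frac{48V}{\ell(x)}.
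\]

By Fubini's theorem, the integral in \eqref{eq:c} equals $\omega(1)+\int_\theta^1\omega(p)\,dp/p$. If $\omega(1)\ge t/\theta$, then $p_0\le\theta$, and the third term of $\Psi$ bounds the last integral by $V$. Otherwise that integral is at most $(t/\theta)\log(1/\theta)\le V$.
\end{proof}

The same functional controls the deviation of a single function.

\begin{lemma}\label{lem:one}
If $\|g\|_{\psi_2}\le K$ with $0<K<\infty$, and $u\ge1$, then $\|Z_g\|_{L_u}\le C\Psi(g,uK^2/n)$.
\end{lemma}

\begin{proof}
By homogeneity take $K=1$. Put $\xi=\|g(X_1)\|$, $t=u/n$, $\theta=t/\Psi(\xi,t)$ and $V=t/\theta^2$. Let $z(p)=p\,\ell(p)^2e^{\theta\ell(p)/2}$. By \eqref{eq:Q} and \eqref{eq:a},
\[
\E\,\xi^4e^{\theta\xi^2/2}\le\int_0^1\min\Big\{z(p),\frac{(16V)^2}{z(p)}\Big\}\frac{dp}p\le CV.
\]
For the last step, the minimum never exceeds $16V$, and $d\log z/d\log p\ge1/4$ where $\ell(p)\ge8$. Now $\log\E e^{\lambda(\xi^2-\E\xi^2)}\le\lambda^2\E\xi^4e^{|\lambda|\xi^2}$ for real $\lambda$. Taking $\lambda=\pm\theta/2$ gives $\E e^{\theta n|Z_g|/2}\le2e^{Cu}$. As $y^u\le u^ue^y$ for $y\ge0$, it follows that $\|Z_g\|_{L_u}\le Cu/(n\theta)=C\Psi(\xi,t)$.
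\end{proof}

\section{Symmetrization and Chaining}\label{sec:main}

We now prove the main result. After symmetrization we split each link of a chain into large and small coordinates, as in Mendelson and Paouris (2012) and Mendelson (2016). As in Dirksen (2015), the chain starts at a level set by $u$. Two choices make the bound pointwise and sharp: each cell is represented by a minimizer of the desired bound, and the number of large coordinates is adapted to the endpoint of the chain.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\gamma_2(G,d)\le\gamma$ with $0<\gamma<\infty$, and let $u\ge1$. Then, with probability at least $1-e^{-u}$,
\[
|Z_g|\le C\big\{\|Z_g\|_{L_u}+\Psi(g,\gamma^2/n)\big\}\qquad\text{for every }g\in G.
\]
\end{theorem}

\begin{proof}
Put $t=\gamma^2/n$ and $\Phi(g)=\|Z_g\|_{L_u}+\Psi(g,t)$. Discard those $g$ with $\Phi(g)=\infty$, and take an admissible sequence whose chaining sums are at most $2\gamma$. The event in question is a decreasing limit of the events for finite subclasses. By restricting the partitions, we may therefore assume that $G$ is finite and that $\cA_s$ consists of singletons for large $s$.

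For $v\in\R^n$, let $v_1^*\ge\dots\ge v_n^*$ be the ordered values of $|v_i|$. Put $|v|_m^2=\sum_{i\le m}(v_i^*)^2$, so that $|v|_0=0$ and $|v|_n$ is the Euclidean norm.

\medskip\noindent\emph{Step 1: the chain.}
Let $s_0\ge0$ satisfy $u\le2^{s_0}<2u$, and put $k_s=2^{s+3}$. In each cell choose a minimizer of $\Phi$, and let $\pi_sg$ be the one chosen in $\cA_s(g)$. Suppressing $g$ in the notation, write
\[
f=\|g(\cdot)\|,\qquad f_s=\|\pi_sg(\cdot)\|,\qquad \delta_s=\Delta(\cA_{s-1}(g)),\qquad b_s=\sqrt{k_s}\,\delta_s .
\]
Then $f_s=f$ for large $s$. By the triangle inequality in $B$, both $f_s-f_{s-1}$ and $f-f_{s-1}$ have $\psi_2$ norm at most $\delta_s$. Moreover,
\begin{equation}\label{eq:chain}
\Phi(\pi_sg)\le\Phi(g),\qquad\sum_{s>s_0}b_s\le8\gamma.
\end{equation}
Define vectors in $\R^n$ by
\[
v^s_i=f_s(X_i),\qquad D^s_i=v^s_i-v^{s-1}_i,\qquad Y^s_i=(v^s_i)^2-(v^{s-1}_i)^2.
\]
These vectors and $\delta_s$ depend on $g$ only through $\cA_s(g)$.

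\medskip\noindent\emph{Step 2: symmetrization and the good event.}
Let $(X_i')$ be an independent copy of the sample, with process $Z'_g$, and let $(\epsilon_i)$ be independent random signs. For each $g$, Markov's inequality gives $\PP(|Z'_g|\le2\Phi(g))\ge1/2$. Hence, for $\lambda>0$,
\begin{align}
\PP\{\exists g:|Z_g|>(2\lambda+2)\Phi(g)\}
&\le2\PP\{\exists g:|Z_g-Z_g'|>2\lambda\Phi(g)\}\notag\\
&\le4\PP\Big\{\exists g:\Big|\sum_i\epsilon_i\big(f(X_i)^2-\E f_{s_0}^2\big)\Big|>\lambda n\Phi(g)\Big\}.\label{eq:sym}
\end{align}

For a fixed cell of $\cA_s$, consider the inequalities
\begin{align}
(v^s)^*_i&\le Q_{f_s}\Big(\frac{i}{e^2n}e^{-k_s/i}\Big)&&(1\le i\le n,\ s\ge s_0),\label{eq:E1}\\
|D^s|_i^2&\le\delta_s^2\big(3i\,\ell(i/n)+k_s\big)&&(1\le i\le n,\ s>s_0),\label{eq:E2}\\
\Big|\sum_i\epsilon_iY^s_i\Big|&\le\min_{I\subset\{1,\dots,n\}}\Big\{\sum_{i\in I}|Y_i^s|+\Big(2k_s\sum_{i\notin I}(Y^s_i)^2\Big)^{1/2}\Big\}&&(s>s_0).\label{eq:E3}
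\end{align}
Union bounds over sets of $i$ indices give
\[
\PP\big((v^s)_i^*>Q_{f_s}(p)\big)\le(enp/i)^i,\qquad \PP\big(|D^s|_i^2>\delta_s^2x\big)\le(2en/i)^ie^{-x}.
\]
So each of \eqref{eq:E1} and \eqref{eq:E2} fails with probability at most $\sum_{i\ge1}e^{-i-k_s}\le e^{-k_s}$. By Hoeffding's inequality, conditionally on the sample, \eqref{eq:E3} fails with probability at most $2e^{-k_s}$.

At level $s_0$ we need two more estimates. Put $h=f_{s_0}$, $m=\min(k_{s_0},n)$ and $\tau=Q_h(m/n)$. Then
\[
|v^{s_0}|_m^2\le m\tau^2+\sum_i(h(X_i)^2-\tau^2)_+,
\]
and the right side has mean $n\omega_h(m/n)$. By symmetrization and the contraction principle for Rademacher sums (Ledoux and Talagrand, 1991, Theorem 4.4), its centered version has $L_u$ norm at most
\[
\Big\|\sum_i\epsilon_i\big(h(X_i)^2-h(X_i')^2\big)\Big\|_{L_u}\le2n\|Z_{\pi_{s_0}g}\|_{L_u}.
\]
By Jensen's inequality the same bound holds for $\sum_i\epsilon_i(h(X_i)^2-\E h^2)$. Apply Markov's inequality with the factor $e^{16}$ to both variables. Outside probability $2e^{-16u}\le2e^{-k_{s_0}}$, all $g$ in the cell satisfy
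\begin{equation}\label{eq:E0}
|v^{s_0}|_m^2\le Cn\{\omega_h(m/n)+\Phi(g)\},\qquad
\Big|\sum_i\epsilon_i(h(X_i)^2-\E h^2)\Big|\le Cn\Phi(g).
\end{equation}

Thus \eqref{eq:E1}--\eqref{eq:E0} hold for all cells and levels outside probability $4\sum_{s\ge s_0}2^{2^s}e^{-k_s}\le e^{-u}/4$. The rest of the proof is deterministic on this event. Fix $g$ and put
\[
\theta=t/\Phi(g)\in(0,1],\qquad V=t/\theta^2,\qquad\text{so that}\quad n\Phi(g)=\gamma^2/\theta,\quad nV=\gamma^2/\theta^2.
\]
By \eqref{eq:chain}, Lemma \ref{lem:psi} applies with this $\theta$ to $f$ and to every $f_s$. In view of \eqref{eq:sym} and \eqref{eq:E0}, it remains to show
\begin{equation}\label{eq:goal}
\sum_{s>s_0}\Big|\sum_i\epsilon_iY_i^s\Big|\le C\gamma^2/\theta.
\end{equation}

\medskip\noindent\emph{Step 3: the large coordinates.}
In this step we consider only levels with $k_s\le n$. The function $\varphi(i)=i(1+\theta\ell(i/n))$ increases on $(0,n]$. Let $j_s$ be the least positive integer with $\varphi(j_s)\ge k_s$, and put
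\[
m_s=j_s-1,\qquad \ell_s=\ell(k_s/n),\qquad \lambda_s=\min\{\ell_s,1/\theta\}.
\]
We have $i\le\varphi(i)\le3\sqrt{in}$. Where defined, $\varphi(2i)\le2\varphi(i)$ and $\varphi(6i)\ge6\varphi(i)/(1+\log6)\ge2\varphi(i)$. Therefore
\begin{equation}\label{eq:j}
j_s\le k_s,\qquad \ell(j_s/n)\le4\ell_s,\qquad 2m_{s-1}\le m_s\le6j_{s-1}\quad(s>s_0).
\end{equation}
Put $\bar f_s(y)=Q_{f_s}(e^{-4}y^{1+\theta})$. For $i\ge j_s$ we have $k_s/i\le1+\theta\ell(i/n)$, so \eqref{eq:E1} and \eqref{eq:E2} give
\begin{equation}\label{eq:small}
(v^s)^*_i\le\bar f_s(i/n),\qquad ((D^s)^*_i)^2\le5\delta_s^2\,\ell(i/n)\qquad(i\ge j_s).
\end{equation}
If $m_s\ge1$, then $m_s\ell(m_s/n)\le k_s\lambda_s$, because $\varphi(m_s)<k_s$ and $y\ell(y)$ increases on $(0,1]$. Hence
\begin{equation}\label{eq:Dlarge}
|D^s|_{m_s}\le2b_s\sqrt{\lambda_s}.
\end{equation}
We claim the complementary bound
\begin{equation}\label{eq:vlarge}
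|v^s|_{m_s}\le\frac{C\gamma}{\theta\sqrt{\lambda_s}}.
\end{equation}

Let $I_r$ index the $m_r$ largest coordinates of $v^r$. For $i\in I_s$, let $r\ge s_0$ be the least level such that $i\in I_r\cap\dots\cap I_s$. If $r>s_0$, then $i\notin I_{r-1}$, so
\[
v_i^{r-1}\le\tau_r:=\bar f_{r-1}(y_r),\qquad y_r:=j_{r-1}/n.
\]
At most $m_r$ indices have a given value of $r$. Telescoping from level $r-1$, or from $s_0$ when $r=s_0$, gives
\begin{equation}\label{eq:tele}
|v^s|_{m_s}\le|v^{s_0}|_{m_{s_0}}+\sum_{s_0<r\le s}|D^r|_{m_r}+\Big(\sum_{s_0<r\le s}m_r\tau_r^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:E0} and \eqref{eq:a}, the square of the first term is at most $C(nV/\ell_s+\gamma^2/\theta)$. By \eqref{eq:Dlarge} and \eqref{eq:chain}, the second term is at most $C\gamma/\sqrt\theta$.

For the third term we compare each $f_{r-1}$ with $f$. Only levels with $m_r\ge1$ contribute. The inequality $Q_{\xi+\zeta}(p)\le Q_\xi(p/2)+Q_\zeta(p/2)$, together with \eqref{eq:Q} and $m_r\le6ny_r$, gives
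\[
\tau_r\le Q_f\big(a(m_r/n)^{1+\theta}\big)+C\delta_r\sqrt{\ell(y_r)},\qquad a=e^{-4}/72.
\]
Also $y_r\tau_r^2\le CV/\ell(y_r)$ by \eqref{eq:b} and monotonicity, so $m_r\tau_r^2\ell(y_r)\le CnV$. For nonnegative numbers, $x\le y+z$ implies $x^2\le y^2+2xz$. Using $m_r\le k_r$, we get
\[
m_r\tau_r^2\le m_rQ_f\big(a(m_r/n)^{1+\theta}\big)^2+Cb_r\sqrt{nV}.
\]
By \eqref{eq:j}, the intervals $(m_r/(2n),m_r/n]$ are disjoint and lie in $(0,k_s/n]$. So \eqref{eq:b} and \eqref{eq:chain} give
\[
\sum_{s_0<r\le s}m_r\tau_r^2\le2n\int_0^{k_s/n}Q_f(ay^{1+\theta})^2dy+\frac{C\gamma^2}\theta
\le C\Big(\frac{nV}{\ell_s}+\frac{\gamma^2}\theta\Big).
\]
Since $nV/\ell_s+\gamma^2/\theta\le2\gamma^2/(\theta^2\lambda_s)$, the bound \eqref{eq:vlarge} follows from \eqref{eq:tele}.

The remaining coordinates are controlled by \eqref{eq:small} and \eqref{eq:b}:
\begin{equation}\label{eq:bulk}
\sum_{j_s\le i\le xn}((v^s)^*_i)^2\le n\int_0^x\bar f_s(y)^2dy\le\frac{CnV}{\ell(x)}\qquad(0<x\le1).
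\end{equation}
Combining \eqref{eq:vlarge} and \eqref{eq:bulk}, at levels $s$ and $s-1$ respectively, we obtain
\begin{equation}\label{eq:vmore}
|v^s|_n\le C\gamma/\theta,\qquad |v^{s-1}|_{m_s}\le\frac{C\gamma}{\theta\sqrt{\lambda_s}}\quad(s>s_0).
\end{equation}

\medskip\noindent\emph{Step 4: the links.}
First let $s>s_0$ and $k_s>n$. Then $|D^s|_n\le2b_s$ by \eqref{eq:E2}. It follows that $|v^r|_n\le C\gamma/\theta$ at every level $r\ge s_0$. Indeed, we telescope from the last level with $k_r\le n$ and use \eqref{eq:vmore}; if there is none, we telescope from $s_0$ and use \eqref{eq:E0}. Taking $I=\{1,\dots,n\}$ in \eqref{eq:E3} and applying the Cauchy--Schwarz inequality bounds the link by $Cb_s\gamma/\theta$.

Now let $s>s_0$ and $k_s\le n$, and write $D=D^s$. In \eqref{eq:E3}, let $I$ be the union of the index sets of the $m_s$ largest coordinates, in absolute value, of $D$, $v^s$ and $v^{s-1}$. By \eqref{eq:Dlarge}, \eqref{eq:vlarge} and \eqref{eq:vmore},
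\[
\sum_{i\in I}|Y_i^s|\le3|D|_{m_s}\big(|v^s|_{m_s}+|v^{s-1}|_{m_s}\big)\le Cb_s\gamma/\theta.
\]
The coordinates of $v^s$ and $v^{s-1}$ are nonnegative, so $|D_i|\le\max(v_i^s,v_i^{s-1})$. Hence
\[
\sum_{i\notin I}(Y^s_i)^2\le4H(v^s)+4H(v^{s-1}),\qquad H(v):=\sum_{i\notin I}\min(D_i^2,v_i^2)\,v_i^2.
\]
Let $v=v^r$ with $r\in\{s-1,s\}$. Since $j_r\le j_s$, we have $v_i^*\le\bar f_r(i/n)$ for $i\ge j_s$.

Suppose that $k_s>\theta^4n$. For $i\ge j_s$, \eqref{eq:j} gives $\ell(i/n)\le16\ell(\theta)\le16/\theta$, and so $\bar f_r(i/n)\le Q_{f_r}(e^{-20}i/n)$. The rearrangement inequality, \eqref{eq:small} and \eqref{eq:c} yield
\[
H(v)\le\sum_{i\ge j_s}(D_i^*)^2(v_i^*)^2
\le Cn\delta_s^2\int_0^1Q_{f_r}(y)^2\min\{\ell(y),\ell(\theta)\}\,dy\le C\delta_s^2nV.
\]
Thus $\sqrt{k_sH(v)}\le Cb_s\gamma/\theta$.

Suppose instead that $k_s\le\theta^4n$, and put $x=\sqrt{k_s/n}$, so that $\ell(x)\ge\ell_s/2$. Off $I$ we have $D_i^2\le20\delta_s^2\ell_s$. By \eqref{eq:bulk}, the indices whose rank in $v$ is at most $xn$ contribute at most $C\delta_s^2nV$ to $H(v)$. For the other indices we bound the summand by $v_i^4$. They contribute at most $\bar f_r(x)^2\cdot CnV\le CnV^2/x$, again by \eqref{eq:bulk}. Thus
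\[
\sqrt{k_sH(v)}\le Cb_s\gamma/\theta+CnV(k_s/n)^{1/4}.
\]
Over the levels with $k_s\le\theta^4n$, the last terms form a geometric series with sum at most $CnV\theta=C\gamma^2/\theta$.

Summing all the links and using \eqref{eq:chain} proves \eqref{eq:goal}.
\end{proof}

The next corollary replaces $\Psi$ by two moments.

\begin{corollary}\label{cor:mom}
On the event of Theorem \ref{thm:main}, the following holds for every $q>2$ and every $g\in G$ with $0<\|g\|_{\psi_2}<\infty$. Put
\[
\eta=1-\frac2q,\qquad \Lambda_g=\frac1\eta\log\frac{e\|g\|_{L_q}}{\|g\|_{L_2}},\qquad t_g=\frac{\gamma^2+u\|g\|_{\psi_2}^2}n.
\]
Then
\begin{gather}
|Z_g|\le C\Big\{\frac{t_g}\eta+\beta\big(\|g\|_{L_2}^2,\Lambda_gt_g\big)\Big\}
\le\frac{C}\eta\big\{\|g\|_{L_q}\sqrt{t_g}+t_g\big\},\label{eq:cor1}\\
\Big|\Big(\frac1n\sum_{i=1}^n\|g(X_i)\|^2\Big)^{1/2}-\|g\|_{L_2}\Big|\le C\sqrt{\Lambda_gt_g}.\label{eq:cor2}
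\end{gather}
\end{corollary}

\begin{proof}
Write $\sigma=\|g\|_{L_2}$, $\Lambda=\Lambda_g\ge1/\eta$ and $\omega=\omega_{\|g(X_1)\|}$. Let $t>0$. H\"older's inequality gives
\[
\omega(p)\le\sigma^2\min\{1,e^{\eta(2\Lambda-\ell(p))}\},\qquad\text{whence}\qquad\int_0^1\omega(p)\frac{dp}p\le3\sigma^2\Lambda.
\]
If $\ell(p)\le4\Lambda$, then $\beta(\omega(p),t\ell(p))\le4\beta(\sigma^2,\Lambda t)$. If $\ell(p)>4\Lambda$, then $\sqrt{t\ell(p)/\omega(p)}\ge ze^{\eta\ell(p)/4}$ with $z=\sqrt{\Lambda t}/\sigma$. As $\log(1+ze^y)\ge y\min(1,z)$, in this case $\beta(\omega(p),t\ell(p))\le4t/\eta+4\sigma\sqrt{\Lambda t}$. So
\[
\Psi(g,t)\le C\{t/\eta+\beta(\sigma^2,\Lambda t)\}.
\]
The right side increases in $t$. Theorem \ref{thm:main} and Lemma \ref{lem:one} now give the first inequality in \eqref{eq:cor1}.

If $t\ge\|g\|_{L_q}^2$, then $\log(1+z)\ge\eta\Lambda/2$, so $\beta(\sigma^2,\Lambda t)\le2t/\eta$. For smaller $t$, the monotonicity of $\beta(\sigma^2,\Lambda t)/\sqrt t$ gives the bound $2\|g\|_{L_q}\sqrt t/\eta$. This proves the second inequality.

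Finally, $|Z_g|\le C(\sigma\sqrt{\Lambda t_g}+\Lambda t_g)$, and the left side of \eqref{eq:cor2} is at most $\min\{|Z_g|/\sigma,|Z_g|^{1/2}\}$.
\end{proof}

Taking suprema in \eqref{eq:cor1} recovers \eqref{eq:best}. For symmetric $G$ we have $2\|g\|_{\psi_2}=d(g,-g)\le\gamma_2(G,d)$. Since $\|g\|_{L_4}\le C\|g\|_{\psi_1}$, Theorem \ref{thm:old} follows, with $x$ in place of $x^{2/5}$. The case $q=4$ of \eqref{eq:cor2} is \eqref{eq:free}.

\section{Lower Bounds}\label{sec:lower}

For a random variable $\xi\ge0$, let $R_n(\xi,\gamma)$ be the supremum of $\E\sup_{g\in G}|Z_g|$ over all laws of $X_1$ and all classes $G$ such that
\[
\gamma_2(G,d)\le\gamma,\qquad\|g(X_1)\|\preceq\xi\quad\text{for every }g\in G.
\]
To evaluate it we need two standard estimates. The first is a form of Kolmogorov's converse exponential inequality.

\begin{lemma}\label{lem:anti}
(i) Let $W_i$ be independent and centered, with $|W_i|\le M$ and total variance $v>0$. If $k\ge1$ and $kM^2\le12v$, then $\PP(\sum_iW_i\ge c\sqrt{kv})\ge e^{-Ck}$.

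(ii) If $S$ is binomial $(n,p)$ and $m$ is an integer with $0<np\le m\le n$, then $\PP(S\ge m)\ge(np/(4m))^m$.
\end{lemma}

\begin{proof}
(i) Group the indices into blocks whose variances lie in $[v/k,14v/k]$. There are between $k/14$ and $k$ blocks. Each block sum $S$ has $\E S^4\le15(\E S^2)^2$, so $\E S_+\ge c(\E S^2)^{1/2}$ by H\"older's inequality. The Paley--Zygmund inequality gives $\PP(S\ge c\sqrt{v/k})\ge c$. Intersect these independent events.

(ii) Each of $m$ disjoint blocks of $\lfloor n/m\rfloor$ trials contains a success with probability at least $1-e^{-np/(2m)}\ge np/(4m)$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for every $n\ge1$ and all $\xi\ge0$ and $\gamma$ with $0<\|\xi\|_{\psi_2}\le\gamma<\infty$,
\[
c\min\{\Psi(\xi,\gamma^2/n),\|\xi\|_\infty^2\}\le R_n(\xi,\gamma)\le C\min\{\Psi(\xi,\gamma^2/n),\|\xi\|_\infty^2\}.
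\]
The lower bound is attained by finite symmetric classes of real, mean-zero functions.
\end{theorem}

\begin{proof}
Put $t=\gamma^2/n$, $R=R_n(\xi,\gamma)$, $Q=Q_\xi$ and $\omega=\omega_\xi$. For any eligible class, Theorem \ref{thm:main} and Lemma \ref{lem:one} with $K=\gamma$ give $\PP(\sup_g|Z_g|>Cu\Psi(\xi,t))\le e^{-u}$ for $u\ge1$. Also $|Z_g|\le\|\xi\|_\infty^2$. This proves the upper bound.

For the lower bound, suppose that $k\ge1$ and that we have at most $e^{Ck}$ real functions $f_j$ with
\[
\omega_{|f_j|}\le C\omega,\qquad\|f_j-f_0\|_{\psi_2}\le C\gamma/\sqrt k,\qquad\text{for some $f_0$ with }\|f_0\|_{\psi_2}\le\gamma.
\]
Adjoin an independent sign $\epsilon$ to the observation. The class $\{\pm\epsilon f_j\}$ is symmetric and centered, and it has the same squares. Its $\gamma_2$ functional is at most $C\gamma$: partition by the sign $\pm$ from level $1$, and into singletons as soon as this is allowed. After multiplication by a small absolute constant it is eligible. So $R\ge c\,\E\max_j|Z_{f_j}|$.

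In particular, take $f_0=0$ and $f_j=a1_{E_j}$ for independent events $E_j$ of probability $p'\le p$. Then $\|f_j\|_{\psi_2}^2\le2a^2/\ell(p)$. By concavity of $\omega$, we have $f_j\preceq\xi$ if $a^2\le\omega(p)/p$. Among $\lceil e^{Ck}\rceil$ independent events of probability at least $e^{-Ck}$, one occurs with probability at least $1/2$. Thus, for $S$ binomial $(n,p')$,
\begin{equation}\label{eq:rule}
a^2\le\frac{\omega(p)}p,\quad a^2k\le\gamma^2\ell(p),\quad\PP(S-\E S\ge x)\ge e^{-Ck}\quad\Longrightarrow\quad R\ge\frac{ca^2x}n.
\end{equation}
We treat the three terms of $\Psi$ in turn.

\medskip\noindent\emph{The first term.}
Put $a^2=\min(t,\|\xi\|_\infty^2)/2$. Since $\omega(p)/p\to\|\xi\|_\infty^2$ as $p\to0$, some $p\le1/2$ has $a^2\le\omega(p)/p$. Take $p'=p$ and $k=n\ell(p)$. Then $\PP(S=n)\ge e^{-k}$, and \eqref{eq:rule} with $x=n/2$ gives $R\ge c\min(t,\|\xi\|_\infty^2)$. This completes the proof if $t>\|\xi\|_\infty^2$. From now on we may assume $R\ge ct$.

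\medskip\noindent\emph{The second term.}
Fix $p$, and put $\rho=t\ell(p)/\omega(p)$ and $k_0=np\rho$. By \eqref{eq:Q}, $k_0\ge1$. For any $k\ge k_0$, the choice $a^2=\gamma^2\ell(p)/k$ satisfies the first two conditions in \eqref{eq:rule}. We must bound $\beta_p:=t\ell(p)/\log(1+\sqrt\rho)$ by $CR$.

If $\rho\le e$, take $p'=p/2$ and $k=k_0$. The variance of $S$ is at least $np/4\ge k/12$. Lemma \ref{lem:anti}(i) allows $x=c\sqrt{knp}$, so $R\ge c\sqrt{t\ell(p)\omega(p)}\ge c\beta_p$.

If $\rho>e$, then $\beta_p\le2t\ell(p)/\log\rho$. Let $m=\lceil k_0/\log\rho\rceil$. When $m>n$, we have $p\rho>1$. Then $2\log\rho\ge\ell(p)$ and $\beta_p\le4t\le CR$. When $m\le n$, take $p'=p$ and $k=m\log\rho\ge k_0$. Here $enp\le m\le2np\rho$, so Lemma \ref{lem:anti}(ii) gives $\PP(S\ge m)\ge(8\rho)^{-m}\ge e^{-4k}$. With $x=m/2$ we obtain $R\ge ct\ell(p)/\log\rho\ge c\beta_p$.

\medskip\noindent\emph{The third term.}
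We may assume $p_0=t/\omega(1)<1$. Put $p_1=\sqrt{p_0}$, $k=np_1$ and $\delta=\gamma/\sqrt k$. By \eqref{eq:Q}, $k\ge np_0\ge1$. Let the observation consist of a uniform variable $U$ on $(0,1)$ and independent signs $\zeta_1,\dots,\zeta_N$, with $N=\lceil e^{Ck}\rceil$. Define
\[
f_0=\begin{cases}\sqrt{\omega(p_1)/p_1},&U\le p_1,\\ Q(U),&U>p_1,\end{cases}
\qquad h=\sqrt{\min\{\ell(U),\ell(p_1)\}},\qquad f_j^\pm=f_0\pm\delta\zeta_jh.
\]
Then $f_0\preceq\xi$ and $\|h\|_{\psi_2}\le2$. Also $\delta^2h^2\le\omega(1)p_1\ell(p_1)\le\omega(1)$. Hence $\omega_{|f_j^\pm|}(p)\le2\omega(p)+2p\,\omega(1)\le4\omega(p)$, and these functions meet the requirements above.

The product $w=f_0h$ is a nonincreasing function of $U$ that is constant on $(0,p_1]$. So $k\|w\|_\infty^2\le n\E w^2$. Since $\omega$ is nondecreasing,
\[
\E w^2=\omega(1)+\int_{p_1}^1\omega(p)\frac{dp}p\ge\frac12\int_{p_0}^1\omega(p)\frac{dp}p.
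\]
By the Paley--Zygmund inequality, $\sum_iw(U_i)^2\ge n\E w^2/2$ with probability at least $1/8$. Condition on such values of $(U_i)$. The differences
\[
Z_{f_j^+}-Z_{f_j^-}=\frac{4\delta}n\sum_{i=1}^nw(U_i)\zeta_{ij},\qquad j\le N,
\]
are then independent. By Lemma \ref{lem:anti}(i), each is at least $c\sqrt{t\,\E w^2}$ with probability at least $e^{-Ck}$. Therefore $R\ge c\sqrt{t\,\E w^2}$, as required.
\end{proof}

As an example, let $\xi$ equal a positive constant with probability $p$ and vanish otherwise. Then $\omega_\xi(p)=\E\xi^2$, and $\ell(p)$ is comparable to $\log(e\|\xi\|_{L_4}/\|\xi\|_{L_2})$. So the logarithms in the first bound of \eqref{eq:cor1} cannot be removed. With $p=1/(n\log n)$ and $\gamma=\|\xi\|_{\psi_2}=1$, the quantity $\|\xi\|_{L_2}\gamma/\sqrt n+\gamma^2/n$ has order $1/n$, whereas $R_n(\xi,\gamma)\ge c\log n/(n\log\log n)$ for large $n$.

\section{Linear Transformations}\label{sec:lin}

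Let $X_1,\dots,X_n$ be i.i.d.\ vectors in $\R^p$, and put
\[
\Sigma=\E X_1X_1^T,\qquad S_n=\frac1n\sum_{i=1}^nX_iX_i^T,\qquad K=\sup_{\|a\|_2=1}\|\langle a,X_1\rangle\|_{\psi_2}.
\]
Assume $0<K<\infty$. For a $p\times k$ matrix $A$, let $g_A(x)=A^Tx$, with the Euclidean norm on $\R^k$. Then $Z_{g_A}=\langle S_n-\Sigma,AA^T\rangle$ and $\|g_A\|_{L_2}=\|\Sigma^{1/2}A\|_F$. Let $\kappa_A=\|g_A\|_{L_4}/\|g_A\|_{L_2}$, with $0/0=1$. The first inequality in the next lemma is due to Vu and Lei (2013).

\begin{lemma}\label{lem:lin}
We have $\|g_A\|_{\psi_2}\le K\|A\|_F$ and $\|g_A\|_{L_4}\le2K\|A\|_F$. If $\kappa\ge1$ and $\|\langle a,X_1\rangle\|_{L_4}\le\kappa\|\langle a,X_1\rangle\|_{L_2}$ for all $a$, then $\kappa_A\le\kappa$ for all $A$.
\end{lemma}

\begin{proof}
Write $\|A^TX_1\|_2^2=\sum_j\langle a_j,X_1\rangle^2$, where the $a_j$ are the columns of $A$. The triangle inequality in $\psi_1$ gives the first claim, and in $L_2$ it gives the last. The second follows from $\|\xi\|_{L_4}\le2\|\xi\|_{\psi_2}$.
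\end{proof}

Let $\cA\subset\R^{p\times k}$ be bounded and countable, with at least two elements. Its Gaussian width is $w(\cA)=\E\sup_{A\in\cA}\langle\mathcal Z,A\rangle$, where $\mathcal Z$ has independent standard normal entries. The majorizing measure theorem (Talagrand, 2005, Theorem 2.1.1) gives $\gamma_2(\cA,\|\cdot\|_F)\le Cw(\cA)$. By Lemma \ref{lem:lin}, we may therefore take $\gamma=CKw(\cA)$ and $q=4$ in \eqref{eq:cor2}.

\begin{corollary}
For every $u\ge1$, with probability at least $1-e^{-u}$, every $A\in\cA$ satisfies
\[
\big|\,\|S_n^{1/2}A\|_F-\|\Sigma^{1/2}A\|_F\,\big|
\le CK\sqrt{\log(e\kappa_A)}\;\frac{w(\cA)+\sqrt u\,\|A\|_F}{\sqrt n}.
\]
\end{corollary}

When $\Sigma=I$ we have $\kappa_A\le2K$. For $k=1$ this recovers, for i.i.d.\ rows, the factor of order $K\sqrt{\log(eK)}$ that Jeong et al.\ (2022) proved optimal as a function of $K$. The corollary shows that the logarithm is governed by the kurtosis of the individual direction. In particular, it disappears when the one-dimensional marginals have bounded kurtosis, for every $\Sigma$ and every $k$.

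\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Al-Ghattas, O., J. Chen and D. Sanz-Alonso (2025). Sharp concentration of simple random tensors. arXiv:2502.16916.
\item Bednorz, W. (2014). Concentration via chaining method and its applications. arXiv:1405.0676.
\item Dirksen, S. (2015). Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, no. 53.
\item Jeong, H., X. Li, Y. Plan and \"O. Y{\i}lmaz (2022). Sub-Gaussian matrices on sets: optimal tail dependence and applications. \emph{Comm. Pure Appl. Math.} 75, 1713--1754.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Liaw, C., A. Mehrabian, Y. Plan and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169. Springer.
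\item Mendelson, S. (2010). Empirical processes with a bounded $\psi_1$ diameter. \emph{Geom. Funct. Anal.} 20, 988--1027.
\item Mendelson, S. (2016). Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126, 3652--3680. arXiv:1410.8003.
\item Mendelson, S. and G. Paouris (2012). On generic chaining and the smallest singular value of random matrices with heavy tails. \emph{J. Funct. Anal.} 262, 3775--3811.
\item Talagrand, M. (2005). \emph{The Generic Chaining}. Springer.
\item Vu, V. Q. and J. Lei (2013). Squared-norm empirical process in Banach space. arXiv:1312.1005.
\end{list}

\end{document}
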